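# How Many Prices Does a Cloud Provider Need? Long-Run Revenue Guarantees Under Network Externalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—An optimal dynamic pricing policy may post a different price at every utilization level. *How many prices are really needed?* We study this question for long-run average revenue in the cloud pricing model of Xie and Lui, where renewals react to the price and arrivals grow with the user base. We assume that nobody declines a zero price and that arrival counts are "new better than used," as Poisson counts are. A fixed price can earn an arbitrarily small fraction of the optimal revenue. Two prices always earn one half of it, and this constant is tight. Our main result is that $O(\epsilon^{-2}\log(1/\epsilon))$ prices earn a $1-\epsilon$ fraction whenever an empty system attracts at least one potential user per slot on average. This bound does not depend on the capacity, the price range, the demand curves, or the strength of the externality. Conversely, $\Omega(\epsilon^{-1/2})$ prices can be necessary. Without the condition on arrivals, no fixed number of prices guarantees any positive fraction.**

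***Index Terms*—Cloud resource pricing, Markov decision process (MDP), menu size, network externality.**

## I. Introduction

A cloud provider has to decide how elaborate its pricing should be. A fixed price is easy to publish and to operate. A price that follows the utilization level can earn more, but a system with thousands of resource units may then post thousands of prices.

Xie and Lui [1] modeled this decision as an MDP with two notable features. Resource holders decide in every slot whether to renew at the current price, and a larger user base attracts more potential users. They gave conditions under which the optimal price is monotone, designed an algorithm to learn it, and observed gains of up to 20% over the average fixed price. Their work is motivated by the value of dynamic pricing, but it does not bound that value. This leaves two questions. *How much can a fixed price lose? How many prices recover almost all of the optimal revenue?*

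There are two challenges. First, a high price drives away current users and thereby reduces future arrivals, so the known guarantees for reusable resources [3]–[5] do not apply. Second, rounding prices down to a geometric grid gives a number of prices that grows with the range of relevant prices, and this range is unbounded over the class of systems. We address both by measuring a loss of users through the time that a zero price needs to repair it.

Our results concern the long-run average revenue of a system with known parameters. The guarantees assume that nobody declines a zero price and that arrival counts are new better than used (NBU). Our contributions are the following.

1) A fixed price has no positive guarantee, even for Poisson arrivals and the family of demand curves used in [1].
2) A policy that is free below a threshold and charges a single price above it earns at least half of the optimal revenue. No better constant holds for two prices.
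3) A policy with $O(\epsilon^{-2}\log(1/\epsilon))$ prices earns a $1-\epsilon$ fraction, provided that the mean arrival rate $\lambda(0)$ of the empty system is at least one. A smaller rate adds $O(\epsilon^{-1}\log(1/\lambda(0)))$ prices.
4) Some systems need $\Omega(\epsilon^{-1/2})$ prices, and both guarantees fail without the NBU condition.

Section II discusses related work, and Section III gives the model. Section IV treats one and two prices. Section V treats larger menus. Section VI transfers the guarantees to discounted revenue, with an explicit error term. Section VII concludes. All proofs are in the Appendix.

## II. Related Work

Simple pricing policies have long been compared with optimal ones. Gallego and van Ryzin [2] showed that a fixed price is asymptotically optimal for selling a large inventory. For reusable resources, Besbes *et al.* [3] proved a constant-factor guarantee for a fixed price that holds at every capacity. Elmachtoub and Shi [4] sharpened and extended it. Balseiro *et al.* [5] showed that two prices attain the best asymptotic order of loss among stock-dependent policies. Bergquist and Elmachtoub [6] gave guarantees for queues. In these models, an admitted user does not leave in response to a later price, and users do not attract other users. We allow both effects, and we impose no concavity condition on demand.

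Low introductory prices are a familiar theme in the economics of network goods [7], [8] and of switching costs [9]. The policy closest to our two-price policy is due to Radner *et al.* [10]. In their continuous-time model, it is optimal to charge zero until a target user base is reached and then to hold that base constant. We prove an approximation guarantee for a related policy in a stochastic model where it need not be optimal. Our main question is analogous to the menu-size question for auctions [11], although the models and proofs differ.

Several of our tools have precedents. Weighing a reward against a waiting time is central to restless and recharging bandits [12], [13]. Overshoot bounds for NBU laws come from reliability theory [14]. Grouping states by the value of a monotone function is used in approximation schemes for dynamic programs [15]. Cutting a problem at random positions follows the shifting technique [16]. What we add is a recovery-time inequality for this pricing model, and a proof that only three bounded ranges of states can require additional prices.

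## III. System Model

### A. States, Demands and Rewards

We use the model of [1]. The provider has $S\ge1$ units, and the state $s\in\mathcal S=\{0,\dots,S\}$ is the number of units held. In each slot, the provider posts a price $a$ from a finite set $\mathcal A\subset[0,\infty)$ that contains $0$.

Each holder renews with probability $P_r(a)$. A random number $N_p(s)$ of potential orderers arrive, and each orders with probability $P_o(a)$. The arrivals and all these decisions are independent. With $N_r$ renewals and $N_o$ orders, the next state and the reward are
$$s'=\min\{S,N_r+N_o\},\qquad r(s,a)=a\,\mathbb E_{s,a}[s'].$$
Writing $\lambda(s)=\mathbb E[N_p(s)]$, we have
$$sP_r(a)\le \mathbb E_{s,a}[s']\le sP_r(a)+\lambda(s)P_o(a).\tag{1}$$

**Assumption 1:** $N_p(s)$ is stochastically nondecreasing in $s$, and $0<\lambda(s)<\infty$.

**Assumption 2:** $P_r$ and $P_o$ are nonincreasing, and $P_r(0)=P_o(0)=1$.

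**Assumption 3 (NBU):** For all $s$ and all integers $i,j\ge0$,
$$\mathbb P[N_p(s)\ge i+j]\le\mathbb P[N_p(s)\ge i]\,\mathbb P[N_p(s)\ge j].$$

The monotonicity in Assumption 1 is the positive externality of [1]. Assumption 3 holds for all log-concave laws, including Poisson, binomial, geometric and deterministic counts. The arrival law and demand curves in the experiments of [1] satisfy all three assumptions. We impose them throughout, except in Theorem 5.

A direct coupling shows that $s'$ is stochastically nondecreasing in $s$ and nonincreasing in $a$. We refer to this as *monotonicity*. At price zero, the state never decreases.

### B. Policies and Revenue

The *revenue* of a policy is $\liminf_{n}\frac1n\mathbb E\sum_{t<n}r(s_t,a_t)$. Its maximum over all policies is $\rho^*$. The *menu* of a policy is the set of prices that it may post. For a function $f$ on $\mathcal S$, define
$$\mathcal D_af(s)=\mathbb E_{s,a}[f(s')]-f(s),\qquad \operatorname{sp}(f)=\max f-\min f.$$
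If $r(s,a)+\mathcal D_af(s)\le\rho$ for all pairs that a policy uses, then its revenue is at most $\rho$, by telescoping. The same holds with both inequalities reversed.

### C. Optimality Conditions

For an interval of states $W=[y,z]$, consider the restricted system in which states below $y$ must be free and states above $z$ behave like $z$.

**Lemma 1:** There are $\gamma_W\ge0$ and a nondecreasing function $h$, constant on $[z,S]$, such that
$$\max_{a\in\mathcal A}\{r(s,a)+\mathcal D_ah(s)\}=\gamma_W\quad(s\in W),\qquad \mathcal D_0h(s)=\gamma_W\quad(s<y).\tag{2}$$
In particular, $\mathcal D_0h\le\gamma_W$ on $\mathcal S$, and $\rho^*=\gamma_{\mathcal S}$ for every initial state.

*Remark:* Suppose that all prices in $[0,A]$ are allowed. Applying (2) to the multiples of $\zeta$ and rounding prices down shows that this grid loses at most $\zeta S$ per slot. Our bounds do not depend on $\mathcal A$, so they extend to $[0,A]$ with an arbitrarily small loss.

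## IV. Pricing With One or Two Prices

In this section, we first show that one price is not enough. We then introduce recovery times and use them to analyze two prices.

### A. A Fixed Price

**Theorem 1:** Let $N_p$ be Poisson with mean $S$. Let $P_r(a)=1-a$ and $P_o(a)=1-a^\alpha$, where $0<\alpha\le1/e$ and $\{0,\frac12\}\subseteq\mathcal A\subset[0,1]$. Every fixed price earns at most $16\alpha\ln(1/\alpha)\,\rho^*$.

The fraction vanishes as $\alpha\to0$. In that regime, a price that is worth charging to holders attracts almost no new users.

### B. Recovery Times

Let $T_x(y)$ be the expected number of free slots needed to reach a state at least $x$ from $y$. It is zero for $y\ge x$. Define
$$\tau(s)=-T_S(s),\qquad F=T_S(0),\qquad c(s,a)=1-\mathcal D_a\tau(s).$$
The function $\tau$ is nondecreasing and measures the user base in units of time. The *time cost* $c(s,a)$ counts the current slot plus the expected progress lost in it.

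**Lemma 2:** Let $y\le x$, let $a\in\mathcal A$, and let $f$ be nondecreasing.

- (a) $\mathbb E_{y,a}[(f(s')-f(x))\mathbf 1\{s'\ge x\}]\le\mathbb P_{y,a}[s'\ge x]\,\mathcal D_0f(x)$.
- (b) $\mathbb E_{x,a}[s']\ge\frac12\min\{S,\lambda(x)P_o(a)\}$.
- (c) $\tau(x)-\tau(y)\le T_x(y)\le\tau(x)-\tau(y)+1$.
- (d) $(x-y)/\lambda(x)\le T_x(y)\le(x-y)/\lambda(y)+1$.
- (e) If $\mathcal D_0f\le\gamma$ on $[y,x)$, then $f(x)-f(y)\le\gamma T_x(y)$.

Part (a) is the main consequence of Assumption 3. The overshoot beyond a state is worth at most one free slot from that state.

### C. Two Prices Earn One Half

The *threshold policy* $(x,a)$ posts $0$ at states below $x$ and posts $a$ elsewhere.

**Lemma 3:** For every $(x,a)$, we have $0\le\mathbb E_{x,a}[T_x(s')]\le c(x,a)$. The threshold policy $(x,a)$ earns at least $r(x,a)/(1+c(x,a))$ from every initial state.

Let $\rho_{\rm th}=\max_{x,a}r(x,a)/(1+c(x,a))$.

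**Theorem 2:** Under Assumptions 1–3, $\rho_{\rm th}\ge\rho^*/2$. For every $\theta>1/2$, there is a system with Poisson arrivals that satisfies these assumptions and in which every policy with two prices earns less than $\theta\rho^*$.

Theorem 2 determines the worst-case value of two prices exactly. The policy is found by maximizing one ratio, without solving the MDP. The impossibility statement also covers randomized and history-dependent policies.

## V. Near-Optimal Revenue With a Bounded Menu

We now state the main result and the four lemmas that prove it. We then show its limits.

### A. The Main Result

**Theorem 3:** There is an absolute constant $C$ with the following property. Under Assumptions 1–3, for every $\epsilon\in(0,1/2)$, some stationary deterministic policy with at most
$$C\left(\epsilon^{-2}\ln\frac1\epsilon+\epsilon^{-1}\ln\Big(1+\frac1{\lambda(0)}\Big)\right)$$
prices earns at least $(1-\epsilon)\rho^*$ from every initial state.

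When $\lambda(0)\ge1$, the size of the menu depends on the accuracy alone. The prices in the menu do depend on the system.

### B. Windows Need Few Prices

For Lemmas 4–7, let $\epsilon$ be below a small absolute constant, and put
$$M=3\ln\tfrac1\epsilon+3,\quad L=\tfrac{M+1}{\epsilon},\quad u=1+\tfrac1{\lambda(0)},\quad R_0=u\epsilon^{-8},\quad K=R_0^3e^{3/\epsilon}.$$
Let $b(s)=\min\{S,s+\lambda(s)\}$ be the *market size*. By (1), $\mathbb E_{s,a}[s']\le b(s)$.

**Definition 1:** An interval $[y,z]$ is *narrow* if some state $w$, called a witness, satisfies $\tau(w)\le\tau(y)+L$ and $b(z)\le Kb(w)$. A *window* is an interval that is a union of at most three narrow intervals.

We may assume $\rho^*>0$. Windows do not depend on the unit of money, so we choose this unit such that
$$\max\Big\{\rho_{\rm th},\ \max_{W\text{ a window}}\gamma_W\Big\}=1.\tag{3}$$
In particular,
$$r(s,a)\le1+c(s,a)\quad\text{for all }s,a.\tag{4}$$

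**Lemma 4:** For every window $W$, there are a decision rule $d'$ with $O(\epsilon^{-2}\ln(1/\epsilon)+\epsilon^{-1}\ln u)$ prices and a function $f$ with $\operatorname{sp}(f)\le2F$ such that, for all $s$,
$$(1+2\epsilon)\,r(s,d'(s))+\mathcal D_{d'(s)}f(s)\ge\gamma_W-\epsilon.$$

Thus a small menu nearly attains the revenue of any window. It remains to compare the best window with the whole system.

### C. Three Windows Suffice

**Definition 2:** A state $x$ is *low* if $b(x)<\epsilon^3S$. A price $a$ is *mild* at $x$ if $c(x,a)\le\epsilon^{-2}$. An *order state* is a low state $x$ that has a mild price with $a\lambda(x)P_o(a)\ge\epsilon$.

At an order state, new orders can bring a noticeable revenue at a moderate time cost.

**Lemma 5:** There are at most two order states, called anchors, such that every order state $x$ satisfies $0\le\tau(x)-\tau(x_i)\le R_0$ for some anchor $x_i$. Moreover, if $x$ is an order state, $R\ge R_0$ and $\tau(z)\le\tau(x)+R$, then $b(z)\le R^3b(x)$.

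The reason is that a price which sells to new users in a small market sells proportionally more in a large one. With three well-separated groups of order states, this would contradict (4).

**Lemma 6:** There is a function $\varphi$ with $0\le\tau-\varphi\le M$ such that every low state $x$ that is not an order state satisfies
$$r(x,a)+\mathcal D_a\varphi(x)\le1+\epsilon c(x,a)+9\epsilon\quad\text{for all }a.$$

Hence a substantial gain over the benchmark (3) can arise only near the two anchors or at states that are not low. We surround these three ranges by windows whose boundaries the optimal policy rarely crosses.

**Lemma 7:** Under normalization (3), $\rho^*\le1+26\epsilon$.

### D. Limits of the Guarantee

**Theorem 4:** For every $k\ge1$, there is a system with $N_p\equiv1$ that satisfies Assumptions 1–3 and in which every policy with $k$ prices earns at most $(1-1/(2000k^2))\rho^*$.

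For systems with $\lambda(0)\ge1$, the worst-case menu size is therefore between $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-2}\log(1/\epsilon))$.

**Theorem 5:** For every $k\ge1$ and $\theta>0$, there is a system that satisfies Assumptions 1 and 2 and in which every policy with $k$ prices earns less than $\theta\rho^*$.

Some restriction on bursts of arrivals is thus necessary for any guarantee of this kind.

## VI. Discounted Revenue

The objective in [1] is the discounted revenue $v^\pi(s)$ with discount factor $\delta$. Let $v^*(s)$ be its maximum, and put $\kappa=(1-\delta)F$.

**Corollary 1:** Under Assumptions 1–3, for every $s$, the policy of Theorem 2 satisfies $v^\pi(s)\ge\frac{1-\kappa}{2(1+\kappa)}v^*(s)$. The policy of Theorem 3 satisfies $v^\pi(s)\ge(1-\epsilon-3\kappa)v^*(s)$.

The guarantees therefore carry over when a zero price fills the system well within the discount horizon. The experiments of [1] use $S=992$, $\lambda(0)\approx74$ and $\delta=0.999$. Lemma 2(d) then gives $\kappa<0.015$. If zero is added to their price grid, a threshold policy earns more than 48% of the optimal discounted revenue, for all price sensitivities.

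## VII. Conclusion

We studied how many prices are needed when renewals depend on the price and arrivals depend on the user base. For long-run average revenue under Assumptions 1–3, one price guarantees nothing and two prices guarantee exactly one half. If also $\lambda(0)\ge1$, a number of prices polynomial in $1/\epsilon$ guarantees a $1-\epsilon$ fraction, whatever the capacity and the externality.

We have not determined the best exponent of $1/\epsilon$, which lies between $1/2$ and $2$. Our results also do not cover users who leave at price zero, or the cost of learning the menu from data.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $v_\delta$ be the optimal discounted value of the restricted system. Value iteration and monotonicity show that $v_\delta$ is nondecreasing and constant on $[z,S]$. The free policy reaches $[z,S]$ from $s$ at a time $\nu$ of finite mean, so
$$v_\delta(z)\ge v_\delta(s)\ge\mathbb E[\delta^\nu]v_\delta(z)\ge v_\delta(z)-\mathbb E[\nu](1-\delta)v_\delta(z).$$
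Both $(1-\delta)v_\delta(z)$ and $v_\delta-v_\delta(z)$ are therefore bounded as $\delta\uparrow1$. Their limits along a subsequence satisfy (2). Telescoping gives $\rho^*=\gamma_{\mathcal S}$. ∎

### B. Proof of Lemma 2

We first show that, given $N_o\ge j$, the excess $N_o-j$ is stochastically at most $N_o$. Draw the ordering decisions as an infinite independent sequence, and let $n_j$ be the position of the $j$th order, with $n_0=0$. Then $N_o\ge j$ means $N_p\ge n_j$. Given $n_j$ and this event, $N_p-n_j$ is stochastically at most $N_p$ by Assumption 3. The later decisions are independent of this conditioning, which proves the claim.

(a) Condition on $N_r$, which is at most $x$, and apply the claim with $j=x-N_r$. Given $s'\ge x$, the state $s'$ is stochastically at most $\min\{S,x+N_p(x)\}$. This is the result of a free slot from $x$.

(b) If $\mathbb P[N_o\ge S]\ge1/2$, then $\mathbb E[s']\ge S/2$. Otherwise the claim gives $\mathbb E(N_o-S)_+\le\mathbb E[N_o]/2$, so $\mathbb E[s']\ge\mathbb E[N_o]/2$.

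(c) Let $\nu$ be the first time that the free chain from $y$ is at least $x$. We have $\mathcal D_0\tau=1$ below $S$ and $\mathcal D_0\tau(S)=0$. Optional stopping gives $T_x(y)=\mathbb E\tau(s_\nu)-\tau(y)$. Applying (a) to the last step gives $\tau(x)\le\mathbb E\tau(s_\nu)\le\tau(x)+1$.

(e) Optional stopping gives $f(x)-f(y)\le\mathbb Ef(s_\nu)-f(y)\le\gamma\mathbb E[\nu]$.

(d) The lower bound is (e) with $f(s)=s$. For the upper bound, the free chain reaches $x$ no later than a random walk with increments distributed as $N_p(y)$. The mean overshoot of this walk is at most $\lambda(y)$ by Assumption 3. Wald's identity finishes the proof. ∎

### C. Proof of Theorem 1

Under a fixed price $a>0$, inequality (1) shows that the long-run mean state $\bar s$ satisfies $a\bar s\le S(1-a^\alpha)$. The revenue $a\bar s$ is therefore at most
$$S\min\{a,\alpha\ln(1/a)\}\le S\alpha\ln(1/\alpha).$$
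Now alternate the prices $0$ and $1/2$. After a free slot the mean state is at least $S/2$, by Lemma 2(b). The next slot then earns at least $S/8$. Hence $\rho^*\ge S/16$. ∎

### D. Proof of Lemma 3

Let $Z=1+\tau(x)-\tau(s')$, so that $c(x,a)=\mathbb E_{x,a}[Z]$. Lemma 2(c) gives $T_x(s')\le Z\mathbf 1\{s'<x\}$. Lemma 2(a) gives $\mathbb E_{x,a}[Z\mathbf 1\{s'\ge x\}]\ge0$. Together these prove the first claim.

Put $\rho=r(x,a)/(1+c(x,a))$ and $f=-\rho T_x$. For $s<x$, we have $\mathcal D_0f(s)=\rho$. For $s\ge x$, monotonicity gives
$$r(s,a)+\mathcal D_af(s)\ge r(x,a)-\rho c(x,a)=\rho.$$
Telescoping proves the second claim. ∎

### E. Proof of Theorem 2

By the definition of $\rho_{\rm th}$, every pair satisfies $r(s,a)+\mathcal D_a(\rho_{\rm th}\tau)(s)\le2\rho_{\rm th}$. Thus $\rho^*\le2\rho_{\rm th}$.

For tightness, fix a multiple $S\ge30$ of three, put $m=2S/3$, and let $\eta\to0$. Implied constants may depend on $S$. Arrivals are Poisson with mean $\eta^3$ below $m$ and mean $\eta$ from $m$ on. The prices are $0$, $1$ and $\bar a=S\eta^{-1/2}$, with
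$$P_r(1)=1-\eta^2,\quad P_o(1)=1,\quad P_r(\bar a)=1-\eta^{1/2},\quad P_o(\bar a)=0.$$

*Three prices.* Post $\bar a$ at $S$, post $1$ at $S-1$, and post $0$ below. Consider a cycle between two entries to $S$.

The stay at $S$ has mean length $o(1/\eta)$ and earns $(1+o(1))S/\eta$. With probability $1-o(1)$ it is followed by a stay at $S-1$. That stay has mean length $(1+o(1))/\eta$ and earns $S-1+o(1)$ per slot.

The expected number of falls below $S-1$ is $O(\eta^{1/2})$, and each costs $O(1/\eta)$ slots unless it goes below $m$. The expected number of falls below $m$ is $O(\eta^5)$, and each costs $O(\eta^{-3})$ slots. The mean cycle length is thus $(1+o(1))/\eta$, and $\rho^*\ge2S-1-o(1)$.

*Menu $\{0,1\}$.* The revenue is at most $S$.

*Menu $\{0,\bar a\}$.* Posting $\bar a$ at $s$ earns at most $\bar as$ and loses $s\eta^{1/2}$ users in expectation. At most $\eta$ users arrive per slot on average. The revenue is therefore at most $\bar a\eta^{1/2}=S$.

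*Menu $\{1,\bar a\}$.* The state is dominated by the chain that always posts $1$. Let $p$ be the stationary law of this chain. Balancing the flow between $[0,j-1]$ and $[j,S]$ gives
$$\tfrac12\eta^2p(j)\le\sum_{i<j}p(i)\lambda(i)^{j-i}.$$
By induction, $p(j)=O(\eta^j)$ for $j\le m$ and $p(j)=O(\eta^{2m-j})$ for $j>m$. The mean state is $O(\eta)$, so the revenue is $O(\bar a\eta)=o(1)$.

Two prices thus earn at most a fraction $S/(2S-1)+o(1)$. This is below $\theta$ for large $S$ and small $\eta$. ∎

### F. Proof of Lemma 4

Let $W=[y,z]$, $\gamma=\gamma_W\le1$ and $h$ be as in Lemma 1. Let $d(x)$ attain the maximum in (2), with $d(x)=0$ for $x<y$, and write $r_x=r(x,d(x))$.

*Step 1: States with $r_x<1/\epsilon$.* For these states $x\le z$, we choose $d'(x)$ such that
$$(1+\epsilon)r(x,d'(x))+\mathcal D_{d'(x)}h(x)\ge\gamma-\epsilon.\tag{5}$$
If $r_x\le\epsilon$, price zero satisfies (5) by monotonicity. This case includes all $x<y$. Otherwise $x$ lies in one of the narrow intervals $[y_i,z_i]$ that form $W$. Let $w$ be its witness, and put $H=L+2/\epsilon+5$.

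Divide the states of $[y_i,z_i]$ with $h(x)\le h(y_i)+H$ into at most $H/\epsilon+1$ classes, on each of which $h$ varies by at most $\epsilon$. In each class, use the price $d(x_0)$ of its lowest state $x_0$. Monotonicity gives (5).

Now suppose $h(x)>h(y_i)+H$. Put $w'=\lfloor b(w)\rfloor$. Lemma 2(c)–(e) gives $h(w')\le h(y_i)+L+3$. Suppose that $\mathbb E_{x,d(x)}[s']\le b(w)/2$. Then $s'\le w'$ with probability at least $1/2$. Since $\mathbb E(h(s')-h(x))_+\le1$ by Lemma 2(a), we obtain
$$0\le\gamma=r_x+\mathcal D_{d(x)}h(x)\le\tfrac1\epsilon+1-\tfrac12\big(h(x)-h(w')\big)<0,$$
a contradiction. Hence $b(w)/2<\mathbb E_{x,d(x)}[s']\le Kb(w)$, and
$$\frac{\epsilon}{Kb(w)}\le d(x)\le\frac{2}{\epsilon b(w)}.$$
Divide this range into $O(\epsilon^{-1}\ln(K/\epsilon))$ intervals of ratio $1+\epsilon$. Let $d'(x)$ be the smallest price of $\mathcal A$ in the interval that contains $d(x)$. Monotonicity again gives (5). The total number of prices is as claimed.

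*Step 2: The remaining states.* If $r_x<1/\epsilon$ for all $x\le z$, put $x^*=z$ and $f=h$. Otherwise, let $x^*$ be the lowest state with $r_{x^*}\ge1/\epsilon$, and put
$$d'(x^*)=d(x^*),\qquad f(s)=h(\min\{s,x^*\})+\mathbf 1\{s\ge x^*\}.$$
In the second case, Lemma 2(a) gives $\mathbb E_{s,a}f(s')\ge\mathbb E_{s,a}h(s')$ for $s\le x^*$. Also, $f=h$ below $x^*$, and $f(x^*)\le h(x^*)+\epsilon r_{x^*}$.

In both cases, the inequality of the lemma holds for $s\le x^*$. Use the price $d'(x^*)$ at all higher states. Since $f$ is nondecreasing and constant from $x^*$ on, monotonicity extends the inequality to these states. Finally, $\operatorname{sp}(f)\le F+1\le2F$ by Lemma 2(e). ∎

### G. Proof of Lemma 5

Let $a$ be mild at $x$. Lemma 3, Lemma 2(d) and (1) give
$$\epsilon^{-2}\ge\mathbb E_{x,a}T_x(s')\ge\frac{x(1-P_r(a))-\lambda(x)}{\lambda(x)}.$$
Therefore every mild pair satisfies
$$x(1-P_r(a))\le2\epsilon^{-2}\lambda(x).\tag{6}$$

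Now let $x$ be an order state with price $a$, so that $a\ge aP_o(a)\ge\epsilon/\lambda(x)$. By (1) and (4), $axP_r(a)\le2\epsilon^{-2}$. Together with (6), this yields
$$x\le4\epsilon^{-3}\lambda(x).\tag{7}$$
For $z\ge x$, monotonicity gives $c(z,a)\le c(x,a)+\tau(z)-\tau(x)$. Applying (4) and Lemma 2(b) at $(z,a)$, we get
$$\min\{S,\lambda(z)\}\le2\epsilon^{-1}\lambda(x)\big(1+\epsilon^{-2}+\tau(z)-\tau(x)\big).\tag{8}$$

*Anchors.* Let $x_1$ and $\bar x$ be the lowest and highest order states. For an order state $x$, put $D_1=\tau(x)-\tau(x_1)$ and $D_2=\tau(\bar x)-\tau(x)$. Lemma 2(c), (d) and (7) give
$$D_1\le5\epsilon^{-3}\frac{\lambda(x)}{\lambda(x_1)},\qquad D_2\le5\epsilon^{-3}\frac{\lambda(\bar x)}{\lambda(x)}.$$
Since $\lambda(\bar x)<S$, inequality (8) for the pair $x_1,\bar x$ implies
$$D_1D_2\le50\epsilon^{-7}(1+\epsilon^{-2}+D_1+D_2).$$
It follows that $\min\{D_1,D_2\}\le150\epsilon^{-7}\le R_0$. Take as anchors $x_1$ and, if it exists, the lowest order state with $D_1>R_0$.

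*Market size.* The claim is immediate for $z<x$, so let $z\ge x$. By (8), $\min\{S,\lambda(z)\}\le\bar\lambda:=4R\lambda(x)/\epsilon$. If $\bar\lambda\ge S$, then $b(z)\le\bar\lambda$. Otherwise $\lambda(z)\le\bar\lambda$, and Lemma 2(c), (d) gives $z-x\le\bar\lambda(R+1)$. In both cases,
$$b(z)\le x+\bar\lambda(R+2)\le R^3(x+\lambda(x))=R^3b(x).\qquad∎$$

### H. Proof of Lemma 6

If no state is low, take $\varphi=\tau$. Otherwise let $m$ be the highest low state, and let $v\le m$ be the lowest state with $\lambda(v)>\epsilon^3\lambda(m)$.

*Step 1: A bound on renewal revenue.* Let $a$ be mild at $x\le m$, and write $\ell=1-P_r(a)$. Post the same price at state $S$, and let $s'$ be the next state. By (1) and (4),
$$aSP_r(a)\le2+\mathbb E\,T_S(s').$$
The strong Markov property and monotonicity give
$$T_S(s')\le T_x(s')+\mathbf 1\{s'<m\}T_m(x)+T_S(\max\{s',m\}).$$

The first term has mean at most $c(x,a)\le\epsilon^{-2}$, by monotonicity and Lemma 3. Since $\mathbb E[S-s']\le S\ell$ and $m\le S/2$, we have $\mathbb P[s'<m]\le2\ell$. By Lemma 2(d), the other two terms have means at most $2\ell m/\lambda(x)+2$ and $S\ell/\lambda(m)+1$.

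Multiply by $x/S$, and use (6) and $x\le m<\epsilon^3S$. This gives
$$axP_r(a)\le\frac{x\ell}{\lambda(m)}+6\epsilon.\tag{9}$$

*Step 2: A concave version of $\tau$.* For all integers $j\ge0$, put $\hat\lambda(j)=\lambda(\min\{j,m\})$, and define $\sigma(s)=\sum_{j<s}1/\hat\lambda(j)$. This function is concave. For $x\le m$, it satisfies $\sigma(s')\le\sigma(x)+(s'-x)/\lambda(x)$. By (1),
$$\mathcal D_a\sigma(x)\le1-\frac{x(1-P_r(a))}{\lambda(x)}\qquad(x\le m,\ a\in\mathcal A).\tag{10}$$
Let $g=\tau-\sigma$. Lemma 2(c), (e) and (10) imply
$$g(x)\ge g(y)-1\qquad(y\le x\le m).\tag{11}$$

We also need an upper bound on $g$. Fix $s<m$, and write $N=N_p(s)$. Let $N^e$ have the law $\mathbb P[N^e=j]=\mathbb P[N>j]/\lambda(s)$. Assumption 3 gives
$$\mathbb P[N^e\ge j]=\frac1{\lambda(s)}\sum_{i\ge1}\mathbb P[N\ge j+i]\le\mathbb P[N\ge j].$$
Consequently,
$$\mathbb E\sigma(s+N)-\sigma(s)=\mathbb E\frac{\hat\lambda(s)}{\hat\lambda(s+N^e)}\ge\mathbb E\frac{\hat\lambda(s)}{\hat\lambda(s+N)}\ge1-\mathbb E\ln\frac{\hat\lambda(s+N)}{\hat\lambda(s)}.$$
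Thus $\sigma+\ln\hat\lambda$ has drift at least one below $m$, under the free chain without the capacity limit.

Run this chain from $v$ until it reaches or passes $x\in[v,m]$. The mean overshoot is at most $\lambda(x)$, and $\ln\hat\lambda$ grows by at most $3\ln(1/\epsilon)$. Optional stopping gives
$$T_x(v)\le\sigma(x)-\sigma(v)+1+3\ln(1/\epsilon).$$
For $x>m$, Lemma 2(d) gives $T_x(v)\le T_m(v)+\sigma(x)-\sigma(m)+1$. With Lemma 2(c), we conclude that
$$g(x)\le g(v)+M-1\qquad(v\le x\le S).\tag{12}$$

Define $\varphi=\min\{\tau,\ \sigma+g(v)-1\}$. By (11) and (12), $0\le\tau-\varphi\le M$. At any state, the drift of $\varphi$ is at most the drift of a function that attains the minimum there. Hence $\mathcal D_a\varphi\le1$ at low states. By (11), the second function attains the minimum on $[v,m]$, so (10) holds for $\varphi$ on that interval.

*Step 3: The three cases.* Let $x$ be low and not an order state.

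- If $a$ is not mild, then (4) gives $r+\mathcal D_a\varphi\le2+M\le1+\epsilon c(x,a)$.
- If $a$ is mild and $x<v$, then (1), (6) and (9) give $r\le x\ell/\lambda(m)+7\epsilon\le9\epsilon$, while $\mathcal D_a\varphi\le1$.
- If $a$ is mild and $x\ge v$, then $r\le x\ell/\lambda(x)+7\epsilon$, and (10) gives $r+\mathcal D_a\varphi\le1+7\epsilon$. ∎

### I. Proof of Lemma 7

Take a decision rule that attains (2) for $W=\mathcal S$, and a stationary law of its chain. Let $(X,X')$ be a stationary transition and let $a$ be the price at $X$. Put
$$G=r(X,a)+\mathcal D_a\varphi(X)-1.$$
Then $\mathbb E[G]=\rho^*-1$ and $\mathbb E[c(X,a)]=1$.

For real $t\notin\tau(\mathcal S)$, let $p(t)=\mathbb P[\tau(X')<t<\tau(X)]$. By stationarity, this is also the probability of crossing $t$ upward. Stationarity and monotonicity also give
$$\int p(t)\,dt=\mathbb E(\tau(X')-\tau(X))_+\le1.\tag{13}$$

*Step 1: Random windows.* Let $U$ be uniform on $[0,L]$, and let $R$ have density $\epsilon/R$ on $[R_0,R_0e^{1/\epsilon}]$. For each anchor $x_i$, take the real interval $[\tau(x_i)-U,\ \tau(x_i)+R]$. Also take $[\tau(x_0)-U,\infty)$, where $x_0$ is the lowest state that is not low. Almost surely, no endpoint belongs to $\tau(\mathcal S)$.

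The preimage of each interval under $\tau$ is narrow, with witness $x_i$ or $x_0$. This follows from Lemma 5 and from $b(x_0)\ge\epsilon^3S$. Merge the real intervals that overlap. Their preimages are disjoint windows, and all other states are low and are not order states. By Lemma 6 and $c\ge0$, the other states contribute at most $10\epsilon$ to $\mathbb E[G]$.

*Step 2: The contribution of one window.* Let $W=[y,z]$ come from a merged interval with endpoints $t^-$ and $t^+$. If $t^+$ is finite, then $t^+-t^-\le2(R+L)\le4R$. Put $p(\infty)=0$.

Let $h$ be given by Lemma 1 for $W$, and put $\chi=\varphi-h$. Since $\gamma_W\le1$, we have $G\le\mathcal D_a\chi(X)$ when $X\in W$. For $s\le\bar s$, Lemma 2(c), (e) and the monotonicity of $h$ give
$$-(M+1)\le\chi(\bar s)-\chi(s)\le\tau(\bar s)-\tau(s)+M.\tag{14}$$
Let $\bar\chi$ equal $\chi$ on $W$, equal $\chi(y)$ below $W$, and equal $\chi(z)$ above $W$. Since $\mathbb E\bar\chi(X')=\mathbb E\bar\chi(X)$,
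$$\mathbb E[G;\,X\in W]\le\mathbb E[\chi(X')-\bar\chi(X');\,X\in W]+\mathbb E[\bar\chi(X)-\bar\chi(X');\,X\notin W].$$
Only four kinds of transitions contribute, and (14) bounds each of them.

- Transitions with $X\in W$ and $X'<y$ contribute at most $(M+1)p(t^-)$.
- Transitions with $X<y\le X'$ contribute at most $(M+1)p(t^-)$.
- Transitions with $X'\le z<X$ contribute at most $(4R+M)p(t^+)$.
- Transitions with $X\in W$ and $X'>z$ contribute at most $(u+1+M)p(t^+)$. Indeed, Lemma 2(a) bounds the conditional mean of $\tau(X')$ by $\tau(z+1)+1$, and $\tau(z+1)-\tau(z)\le u$ by Lemma 2(c), (d).

Since $2M+u+1\le R$, we obtain
$$\mathbb E[G;\,X\in W]\le2(M+1)p(t^-)+5Rp(t^+).$$

*Step 3: Averaging.* Bound the sum over windows by the sum over all endpoints before merging, and average over $U$ and $R$. By (13), each of the at most three lower endpoints contributes at most $2(M+1)/L=2\epsilon$. Each of the at most two finite upper endpoints contributes at most
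$$\int5R\,p(\tau(x_i)+R)\,\frac\epsilon R\,dR\le5\epsilon.$$
Hence $\rho^*-1\le10\epsilon+6\epsilon+10\epsilon$. ∎

### J. Proofs of Theorem 3 and Corollary 1

The maximum in (3) is attained by $\rho_{\rm th}$ or by a window. Lemma 3 or Lemma 4 then gives a policy with the stated number of prices and revenue at least $(1-\epsilon)/(1+2\epsilon)$. By Lemma 7, this is at least $(1-29\epsilon)\rho^*$. Dividing $\epsilon$ by an absolute constant proves Theorem 3.

For the corollary, sum the drift inequalities with weights $\delta^t$. If $r+\mathcal D_af\ge\rho$ along a policy, this gives $v^\pi\ge\rho/(1-\delta)-\operatorname{sp}(f)$, and the analogous upper bound holds. The function $h$ for $W=\mathcal S$ has span at most $\rho^*F$, by Lemma 2(e). Thus $(1-\delta)v^*\le\rho^*(1+\kappa)$.

The function in the proof of Lemma 3 gives $(1-\delta)v^\pi\ge\rho_{\rm th}(1-\kappa)$. The function in Lemma 4 gives $(1-\delta)v^\pi\ge(1-\epsilon-2\kappa)/(1+2\epsilon)$ under (3). Taking ratios and rescaling $\epsilon$ as before proves both claims. ∎

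### K. Proof of Theorem 4

Let $S=8k$. For $0\le j<S$, put $A_j=1+j^2/(2S^2)$, and let $a_j\ge0$ solve $a_j(a_j+A_j)=j/S^2$. Since $A_j$ and $j/A_j$ increase with $j$, so does $a_j$. Also $a_0=0$. Set
$$P_r(a_j)=1,\qquad P_o(a_j)=q_j:=\frac1{a_j+A_j}\in[\tfrac12,1].$$
Define $h(x)=\sum_{i<x}(1-i^2/(2S^2))$ and $B=(1+h(S))/S$. Add a price $B/\zeta$ with $P_r=\zeta$ and $P_o=0$. We first analyze the limit $\zeta\to0$, in which this price earns $Bx$ at state $x$ and resets the state to zero.

Call $1-r(x,a)-\mathcal D_ah(x)$ the *gap*. The revenue of a stationary policy is one minus its average gap. Direct substitution gives the following values.

- Price $a_j$ has gap $q_j(j-x)^2/(2S^2)$ at $x<S$, and gap $1-a_jS\ge1/3$ at $S$.
- The reset has gap $1-x/S+h(x)-xh(S)/S\ge0$, which is zero at $S$. For $x\le S/2$ it is at least $1/2+x/12$, because $h(x)\ge23x/24$ and $h(S)\le7S/8$.

Posting $a_x$ at each $x<S$ and resetting at $S$ earns $1$.

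For a fixed menu of $k$ prices, it suffices to consider the recurrent classes of stationary deterministic policies [17]. The class $\{S\}$ has gap at least $1/3$. Every other class climbs from $0$ to a reset state $x$, in a cycle of mean length at most $2x+1$.

If $x\le S/2$, the average gap is at least $1/24$. If $x>S/2$, the cycle passes at least $S/4$ states $i<S/2$ whose price $a_i$ is missing from the menu. Each contributes an expected gap of at least $1/(2S^2)$ per cycle. The average gap is then at least $1/(24S^2)=1/(1536k^2)$.

By linear programming duality [17], each menu has a function $f$ with $r+\mathcal D_af\le1-1/(1536k^2)$ for all of its pairs. For $\zeta>0$, these inequalities and the gaps change by $O(\zeta)$. There are finitely many menus, so a small $\zeta$ proves the theorem. ∎

### L. Proof of Theorem 5

Fix an integer $J>k/\theta$, and let $\eta\to0$ with $1/\eta$ an integer. Put $q=\eta^{J+1}$, $z_j=q^{-j}$ for $1\le j\le J$, and $S=z_J$. The *level* of a state $s$ is the largest $j$ with $z_j\le s$, or zero if there is none.

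At level $j$, let $N_p$ equal $z_i$ with probability $\eta^i$ for each $1\le i\le J$. Let it equal a burst size $\Lambda_j$ with probability $q$, and zero otherwise. The positive prices are $a_j=1/(qS\eta^j)$, with $P_r(a_j)=0$.

Starting from $\Lambda_0=0$, choose decreasing values $P_o(a_j)>0$ and increasing integers $\Lambda_j$ in turn. First take $P_o(a_j)$ so small that
$$P_o(a_j)(S+\Lambda_{j-1})\max\{1,a_j\}\le q.$$
Then take $\Lambda_j$ so large that a burst of this size sells at least $(1-\eta)S$ units in expectation at price $a_j$.

Assumptions 1 and 2 hold. Price $a_j$ earns $(1+o(1))\eta^{-j}$ at levels $j$ and above, and at most $q$ at lower levels. Every positive price empties the system with probability at least $1-2q$.

Post $0$ at level zero and $a_j$ at level $j$. The system is at level zero for a fraction $1-o(1)$ of the time, and it moves from there to level $j$ with probability at least $\eta^j$. Hence $\rho^*\ge J-o(1)$.

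Now consider any policy, and two successive uses of $a_j$ at level $j$ or above. Between them, one of three things happens:

- the first use fails to empty the system;
- some slot has a burst or at least $z_j$ arrivals;
- smaller arrivals accumulate for at least $1/q$ slots.

Such uses therefore have frequency at most $(1+o(1))\eta^j$. Each price contributes at most $1+o(1)$ to the revenue, so $k$ prices earn at most $k+o(1)$. This is less than $\theta\rho^*$ for small $\eta$. ∎
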